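# A Sharp Confidence Threshold for Generalized Inference in Binary Networks without Short Strong Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized inference seeks the distribution closest to a graphical model among those with prescribed marginals at some nodes. We study it on binary pairwise networks with weights of either sign, bounded total weight at each node, and a sufficiently weak edge on every short cycle. We give an explicit local test for a stationary point of the Bethe free energy. A point that passes with a fixed margin is the global minimum, all its node beliefs are accurate, and it can be found and corrected to any precision ε in randomized time polynomial in the input length and 1/ε. For any bounds on the weights at a node, the test yields a critical confidence for soft evidence. When all nodes are observed, the problem is tractable above this confidence, and below it is hard to approximate unless NP = RP, even at large girth.

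## 1 Introduction

Teh and Welling [1] proposed to solve minimum divergence problems with marginal constraints by substituting the Bethe free energy for the KL divergence. Their algorithms, unified propagation and scaling (UPS) among them, combine loopy belief propagation (BP) [2] with iterative scaling. Their evidence on accuracy was experimental: errors grew with the weights, and shrank with stronger biases and more evidence. This leaves two questions. When can the output be trusted? When it cannot, could another algorithm do better?

We answer both, in the worst case, for binary networks of bounded weight per node whose strong edges form no short cycles. This class contains graphs of large girth at any coupling strength, arbitrary graphs with weak couplings, and mixtures of the two. Each edge receives a *load*, which grows with its weight and falls with the confidence of the beliefs at its ends. If the loads at every node sum to less than one, with a margin, then the beliefs are accurate and the problem is tractable. The number one cannot be increased. For degree Δ and weights bounded by β, the critical confidence is the spontaneous magnetization of the Δ-regular tree.

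Standard guarantees for BP and for approximate counting rest on uniqueness on a tree [4, 5], beyond which ordinary inference is hard in general [6]. Others need attractive weights and biases of one sign [7, 8]. We need neither assumption, and our networks may have other stable BP fixed points that are badly wrong. The closest earlier result is by Carlson, Davies, Kolla and Perkins [9]. They found the same critical value, on all graphs of bounded degree, for the uniform ferromagnet with fixed *total* magnetization. Their algorithm uses the Lee–Yang theorem and [7], and neither applies when weights or Lagrange multipliers have mixed signs. The general hardness of fitting marginals, and its relation to counting, appear in [10, 11].

Our main step is to prove that the loop series [12, 13] converges. Midha and Zhang [14] prove convergence assuming that loop weights decay fast enough. Patel, Regts and Stam [15] prove it at zero bias and large girth, up to the uniqueness threshold. Past that threshold we must also show that a competing phase has too little free energy to appear.

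Section 2 sets up the problem, and section 3 states the test and the theorems. Section 4 controls the loop series and proves accuracy. Section 5 gives the algorithm, and section 6 the matching hardness result.

## 2 Generalized Inference

Take a simple graph on $n$ nodes, with variables $x_i\in\{-1,1\}$, and let

$$P(x)=\psi(x)/Z,\qquad \psi(x)=\exp\Big(\sum_{(ij)}J_{ij}x_ix_j+\sum_i h_ix_i\Big).$$

Each node $i$ in an observed set $V$ has a prescribed mean $o_i\in(-1,1)$. The other nodes form the hidden set $H$. Either set may be empty, and hard evidence can be absorbed into the biases. The *generalized posterior* $Q$ of [1] attains

$$\Phi=\max\{\mathbb E_Q\log\psi+\mathrm{Ent}(Q):\ \mathbb E_Qx_i=o_i\text{ for }i\in V\},\tag{1}$$

where Ent is entropy. Thus $\Phi=\log Z-KL(Q\|P)$. For $\lambda$ supported on $V$, put $Q_\lambda=\psi e^{\lambda\cdot x}/Z(\lambda)$. By duality, $Q$ is the unique $Q_\lambda$ satisfying the constraints, and

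$$\log Z(\lambda)-\lambda\cdot o=\Phi+KL(Q\|Q_\lambda).\tag{2}$$

A network has *width* at most $B$ if $\sum_j|J_{ij}|\le B$ for every $i$. It is *$g$-tree-like* if every cycle of length less than $g$ contains an edge with $|J_{ij}|\le1/g$. This holds if the girth is at least $g$. It also holds, on any graph, if all weights are at most $1/g$ in absolute value. Degrees and biases are unrestricted.

## 3 A Test for Approximate Generalized Inference

As in [3], we parametrize beliefs by their means $m_i=\tanh y_i$. Let $\varphi_{ij}(m_i,m_j)$ be the maximum of $J_{ij}\mathbb E\,x_ix_j-I$ over pair distributions with these means, where $I$ is mutual information. The negative Bethe free energy is

$$S(m)=\sum_{(ij)}\varphi_{ij}(m_i,m_j)+\sum_i\big(h_im_i+\mathrm{Ent}(m_i)\big),$$

where $\mathrm{Ent}(m_i)$ is the entropy of a variable with mean $m_i$. Call $m$ *stationary* if $m_V=o$ and $\partial_iS(m)=0$ for $i\in H$. These are the fixed points of the propagation and scaling updates [1, Theorem 2].

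Define the *load* of a weight $J$ at confidence $y\ge0$ by

$$\alpha(J,y)=\frac12\Big(1-\frac{\operatorname{arsinh}(e^{-2|J|}\sinh y)}{y}\Big),\qquad \alpha(J,0)=\frac{1-e^{-2|J|}}2 .$$

Write $\alpha_{ij}=\alpha(J_{ij},\min(|y_i|,|y_j|))$. We call $m$, or equivalently $y$, *$\delta$-certified* if

$$\sum_{j}\alpha_{ij}\le1-\delta\qquad\text{for every node }i.\tag{3}$$

**Theorem 1** *For every $B\ge1$ and $\delta>0$ there are $g_0,C,c>0$ with the following property. Let a network have width at most $B$ and be $g$-tree-like, with $g\ge g_0$. Suppose that either some stationary point or the true mean vector $\mathbb E_Qx$ is $\delta$-certified. Then:*

*(i) Subject to $m_V=o$, the function $S$ has a unique maximizer $m$. It is the unique $\delta/2$-certified stationary point.*

*(ii) Put $\varepsilon_g=g^{-c}$, or $\varepsilon_g=e^{-cg}$ if the girth is at least $g$. Then*
$$|\operatorname{artanh}\mathbb E_Qx_i-y_i|\le C\varepsilon_g\ \text{ for all }i,\qquad|\Phi-S(m)|\le Cn\varepsilon_g .$$

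*(iii) Given only the network, the evidence and $\varepsilon>0$, a randomized algorithm finds $\Phi$ and all $\mathbb E_Qx_i$ to additive error $\varepsilon$, and $\lambda$ with $KL(Q\|Q_\lambda)\le\varepsilon$. It succeeds with probability at least $3/4$. For fixed $B$ and $\delta$ it runs in time polynomial in the input length and $1/\varepsilon$.*

So the output of UPS, or of loopy BP when $V$ is empty, can be checked in one pass over the edges.

To see that the test is sharp, fix $\beta_1,\dots,\beta_\Delta>0$. A network has *profile* $\beta$ if the edges at each node can be given distinct indices $k$ so that $|J_{ij}|\le\beta_k$.

**Theorem 2** *Fix a profile $\beta$ and a confidence $m_0=\tanh y_0\in[0,1)$.*

*(a) Suppose $\sum_k\alpha(\beta_k,y_0)<1$. For all large enough $g$, the conclusions of Theorem 1 hold for every $g$-tree-like network of profile $\beta$ such that $|\mathbb E_Qx_i|\ge m_0$ for all $i$. In particular they hold if all nodes are observed and $|o_i|\ge m_0$.*

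*(b) Suppose $\sum_k\alpha(\beta_k,y_0)>1$ and fix any $g$. Consider networks of profile $\beta$ and girth at least $g$, with all nodes observed and $|o_i|\ge m_0$. There is $c>0$ such that $\Phi-S(o)\ge cn$ for arbitrarily large such networks. Unless NP = RP, no randomized polynomial-time algorithm approximates $\Phi$ on this class to within $cn$.*

The load is increasing in $|J|$ and decreasing in $y$, as shown below, so part (a) follows from Theorem 1.

When all $\beta_k$ equal $\beta$, the critical confidence is $\tanh(\Delta f/(\Delta-1))$, where $f$ is the largest root of $f=(\Delta-1)\operatorname{artanh}(\tanh\beta\tanh f)$. For example, at $\Delta=4$ tree uniqueness ends at $\tanh\beta=1/3$, and at $\tanh\beta=1/2$ the critical confidence is $3\sqrt5/7$. For many weak edges of total weight $B$ it tends to the largest root of $m=\tanh(Bm)$.

Until section 6, $C$ and $c$ denote positive constants depending only on $B$ and $\delta$.

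### 3.1 A single edge

The optimal pair belief is $b_{ij}\propto\exp(Jx_ix_j+f_ix_i+f_jx_j)$, where

$$y_i=f_i+u(f_j),\qquad y_j=f_j+u(f_i),\qquad u(f)=\operatorname{artanh}(\tanh J\tanh f).$$

The first two derivatives of $u$ are $O(|J|)$, and $|u'|\le\tanh B$. Hence the message $u(f_j)$ has first and second derivatives $O(|J|)$ in $(y_i,y_j)$.

If $J>0$ and $y_i=y_j=y$, then $\sinh(f-u)/\sinh(f+u)=e^{-2J}$, which says that $u=\alpha(J,y)\,y$. The load is therefore the fraction of a node's confidence that an equally confident neighbour would supply. It is $O(|J|)$-Lipschitz in $y$. It decreases in $y$ because $u$ is concave on $[0,\infty)$, and its formula shows that it increases in $|J|$.

Let $\theta=\theta_{ij}$ be the correlation coefficient under $b_{ij}$, and $\sigma_i=\sqrt{1-m_i^2}$. The Hessian of $\varphi+\mathrm{Ent}(m_i)+\mathrm{Ent}(m_j)$ is minus the inverse covariance matrix, so

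$$\partial_i\varphi=u(f_j),\qquad \partial_i^2\varphi=-\frac{\theta^2}{(1-\theta^2)\sigma_i^2},\qquad\partial_i\partial_j\varphi=\frac{\theta}{(1-\theta^2)\sigma_i\sigma_j}.\tag{4}$$

When working at a given $y$ we may flip variables so that $y\ge0$. Put $a_i=e^{y_i}\ge1/\sigma_i$ and $\xi_i=(m_i-x_i)/\sigma_i\in\{a_i,-1/a_i\}$. Then

$$K_{ij}:=\frac{b_{ij}}{b_ib_j}=1+\theta\xi_i\xi_j\in[e^{-4|J|},e^{4|J|}].$$

Reading off the four values gives, for either sign of $\theta$,

$$|\theta|a_ia_j\le C|J|,\qquad|\theta|\max(a_i/a_j,\,a_j/a_i)\le1-e^{-4B}.\tag{5}$$

For $0<\alpha\le\frac12$ define
$$\rho(\alpha,y)=\frac{\sinh(2\alpha y)}{\sinh(2(1-\alpha)y)},\qquad\rho(\alpha,0)=\frac\alpha{1-\alpha}.$$
Convexity of sinh shows that $\rho/\alpha$ increases with $\alpha$ and that $\rho\le\alpha/(1-\alpha)$. Also $\partial_y\log\rho\ge-2$, because $t\coth(ty)-t$ decreases in $t$.

**Lemma 3** *We have $\theta_{ij}^2\le\rho(\alpha_{ij},y_i)\,\rho(\alpha_{ij},y_j)$.*

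*Proof.* The odds ratio of $K_{ij}$ is $e^{4J}$. This rearranges to
$$\tfrac12(\theta+1/\theta)=\coth(2J)\cosh y_i\cosh y_j-\sinh y_i\sinh y_j .$$
Write $|\theta|=e^{-\ell}$ and $2k^2=\coth(2|J|)-1$. Then
$$\sinh^2(\ell/2)\ge k^2\cosh y_i\cosh y_j+\sinh^2\tfrac{y_i-y_j}2,$$
with equality if $J>0$. Define $\ell_i$ by $\sinh(\ell_i/2)=k\cosh y_i$, and likewise $\ell_j$. Differentiation gives $|\ell_i-\ell_j|\le2|y_i-y_j|$. Since
$$\sinh^2\tfrac{\ell_i+\ell_j}4=k^2\cosh y_i\cosh y_j+\sinh^2\tfrac{\ell_i-\ell_j}4,$$
we get $\ell\ge(\ell_i+\ell_j)/2$.

Finally, $e^{-\ell_i}$ is the correlation on an edge of weight $|J|$ with confidence $y_i$ at both ends. This equals $u'(f)=\sinh 2u/\sinh2f=\rho(\alpha(J,y_i),y_i)$, which is at most $\rho(\alpha_{ij},y_i)$. ∎

In particular $|\theta|\le\tanh|J|$. By (4) and (5), all second derivatives of $\varphi$ are $O(|J|)$.

The function $\rho$ is also the sharp hypercontractivity constant of a biased bit. The theorem of Latała and Oleszkiewicz [16, Theorem 10.18], which is Bonami's inequality at $y_i=0$, states that for real $F_0,F_1$,

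$$F_0^2+\rho(\alpha,y_i)F_1^2\le\|F_0+F_1\xi_i\|^2_{L^{1/(1-\alpha)}(b_i)}.\tag{6}$$

Such norms were linked to the Bethe free energy on regular graphs in [17]. We use the standard entropic form of (6).

**Lemma 4** *Suppose $K=1+\theta\xi_i\xi_j>0$ and $\theta^2\le\rho(\alpha,y_i)\rho(\alpha,y_j)$. For any pair distribution $b'$, with $D_i=KL(b_i'\|b_i)$,*
$$\mathbb E_{b'}\log K-I(b')\le\alpha(D_i+D_j).$$

*Proof.* Take $F=(b_i'/b_i)^{1-\alpha}$ and $G=(b_j'/b_j)^{1-\alpha}$, which have norm one in (6). By Cauchy–Schwarz, $\mathbb E_{b_i\otimes b_j}KFG=F_0G_0+\theta F_1G_1\le1$. By Jensen's inequality, the logarithm of the left side is at least $\mathbb E_{b'}\log(KFG)-I(b')-D_i-D_j$. ∎

Now $\log K_{ij}-J_{ij}x_ix_j$ is affine, and Lemma 4 is an equality at $b'=b_{ij}$. So Lemmas 3 and 4 give, for all $m'\in[-1,1]^n$,

$$\varphi_{ij}(m')-\varphi_{ij}(m)-\nabla\varphi_{ij}(m)\cdot(m'-m)\le\alpha_{ij}(D_i+D_j).\tag{7}$$

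The corresponding remainder for $\mathrm{Ent}(m_i')$ is $-D_i$. If $m$ is stationary and $\delta$-certified, and $m'_V=o$, summing gives

$$S(m')\le S(m)-\delta\sum_iD_i.\tag{8}$$

Thus a stationary point certified with any positive margin is the unique maximizer.

## 4 Controlling the Loops

Inequality (8) compares Bethe values only. In subsection 4.1 we convert Bethe bounds into bounds on true partition functions when the weights are attractive. In subsection 4.2 we use an attractive companion network to dominate the loop series of the given one. Subsection 4.3 imposes the constraints.

### 4.1 Attractive networks

When all $J_{ij}\ge0$, Ruozzi [18] proved that $\log Z\ge\max_mS(m)$. We need an approximate converse. The proof clamps variables one at a time, as Weller and Jebara [19] did for the lower bound.

**Lemma 5** *If all $J_{ij}\ge0$, the width is at most $B$ and the network is $g$-tree-like, then for all biases*
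$$\log Z\le\max_{m\in[-1,1]^n}S(m)+Cng^{-1/4}.$$

*Proof.* Add $t$ to every bias. Let $S_t(x_1,\dots,x_k)$ be the maximum of $S$ with the first $k$ means clamped to these values. Fix $x$ and $k$, and put
$$S^\pm=S_t(x_1,\dots,x_{k-1},\pm1),\qquad R(t)=S^+-S^-,$$
$$e_k(x,t)=\log(e^{S^+}+e^{S^-})-S_t(x_1,\dots,x_{k-1}).$$
Clearly $e_k\le\log(1+e^{-|R|})$.

By (4), $S$ is supermodular. Taking the join and meet of two maximizers, we may assume that $S^\pm$ are attained at $m^+\ge m^-$. Let $d_i=m_i^+-m_i^-$ and $d=\sum_id_i$. The functions $S^\pm$ are convex and Lipschitz in $t$, and $R'(t)=d$ for almost every $t$.

Fewer than $g$ nodes have $d_i>d/g$. So the edges among them with $J_{ij}>1/g$ form a forest, and the sum of $J_{ij}d_id_j$ over all other edges is at most $(1+B)d^2/g$.

Compare $S(pm^++(1-p)m^-)$ with $pS^++(1-p)S^-$. The node terms and forest edges together equal the exact value (1) for the forest with all means prescribed. The optimal distributions for $m^+$ and $m^-$ have disjoint supports, so mixing them gains the entropy of $(p,1-p)$. On any other edge, $\varphi_{ij}$ is concave in each variable and has mixed derivative at most $CJ_{ij}$, so it loses at most $CJ_{ij}d_id_j$. Optimizing over $p$ gives $e_k\le Cd^2/g$.

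Taking the geometric mean of our two bounds on $e_k$,
$$\int_{-\tau}^\tau e_k\,dt\le Cg^{-1/2}\int_{-\tau}^{\tau} R'(t)\sqrt{\log(1+e^{-|R(t)|})}\,dt\le Cg^{-1/2}.$$
Let $q_t$ be the distribution that draws $x_1,x_2,\dots$ in turn with probabilities proportional to $e^{S^\pm}$. Telescoping gives
$$\log q_t(x)=\log\psi(x)+t\sum_ix_i-S_t(\emptyset)-\sum_ke_k(x,t).$$
Average over $t\in[-\tau,\tau]$, exponentiate, apply Jensen's inequality and sum over $x$. This yields $\log Z\le S_0(\emptyset)+n\tau+Cn/(\tau\sqrt g)$. Take $\tau=g^{-1/4}$. ∎

### 4.2 Networks with weights of both signs

Fix a $g$-tree-like network of width at most $B$, and a $\delta$-certified $y\ge0$, which need not be stationary. We may decrease $\delta$ so that $\delta\le e^{-2B}$. Then the numbers $\bar\alpha_e=\alpha_e/(1-\delta)$ are at most $\frac12$ and sum to at most one at each node.

Let $W_y=\prod_ib_i\prod_eK_e$ and $\Xi=\sum_xW_y(x)$. Expanding the product gives the loop series, a sum over edge sets $\gamma$:

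$$\Xi=\sum_\gamma w(\gamma),\qquad w(\gamma)=\prod_{e\in\gamma}\theta_e\prod_i\mu_i(\deg_\gamma i),\qquad\mu_i(k)=\mathbb E_{b_i}\xi_i^k .$$

Here $\mu_i(0)=1$, $\mu_i(1)=0$ and $\mu_i(k+2)=\mu_i(k)+(a_i-1/a_i)\mu_i(k+1)$. So $\mu_i(k)$ is nonnegative and nondecreasing in $a_i$. We write $[\gamma]$ for the node set of $\gamma$, and $J(\gamma)=\prod_{e\in\gamma}|J_e|$. A sum over $\gamma\ni v$ runs over nonempty *connected* edge sets with $v\in[\gamma]$.

**The companion.** Choose $\nu\in(0,1)$ with $e^{3\nu}(1-\delta)\le1$ and $e^\nu(1-e^{-4B})\le1-e^{-4B}/2$. Put $\tilde y_i=y_i+\nu$ and $\tilde\theta_e=e^\nu|\theta_e|$. Define $\tilde b_i,\tilde\xi_i,\tilde K_e,\tilde\mu_i$ and $\tilde w\ge0$ from these. By (5),

$$|w(\gamma)|\le\tilde w(\gamma)\le C^{|\gamma|}J(\gamma).\tag{9}$$

Also $\tilde K_e\ge e^{-4B}/2$, so $\tilde K_e$ is an attractive interaction of weight at most $C|J_e|$. The companion therefore has width at most $C$ and is $g/C$-tree-like.

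Lemma 3 and the properties of $\rho$ give $\tilde\theta_{ij}^2\le\rho(\bar\alpha_{ij},\tilde y_i)\rho(\bar\alpha_{ij},\tilde y_j)$. By Lemma 4, the Bethe function $\sum_e(\mathbb E\log\tilde K_e-I)-\sum_iD_i$ of any subnetwork is nonpositive. Lemma 5 now shows that, for any set $E'$ of edges inside a node set $U$,

$$\mathbb E_{\otimes\tilde b_i}\prod_{e\in E'}\tilde K_e\le\exp(C|U|g^{-1/4}).\tag{10}$$

**Walks.** For a walk $\pi$ from $i$ to $j$ put $\Theta(\pi)=a_ia_j\prod_{e\in\pi}|\theta_e|$. We have $|\theta_e|\le(1-\delta)\bar\alpha_e/(1-\bar\alpha_e)$, and the edges that can follow $e$ without backtracking have total $\bar\alpha$ at most $1-\bar\alpha_e$. So $\prod|\theta_e|$ sums to at most $2(1-\delta)^\ell$ over nonbacktracking walks of length $\ell$ from a given node. Using (5) for the first and last edges, we get for these walks and $\ell\ge1$

$$\sum_\pi\Theta(\pi)\le Ce^{-\nu\ell}.\tag{11}$$

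**Assembling pieces.** We use a standard tree bound from the theory of polymer models [20].

**Lemma 6** *Let some connected edge sets $\pi$, called pieces, have weights $F(\pi)\ge0$. Suppose that $\sum_{\pi\ni v}F(\pi)e^{\kappa|[\pi]|}\le\kappa$ for every $v$. Then $\prod F(\pi)$, summed over nonempty families of pieces whose union is connected and contains a given node, is at most $\kappa$.*

*Proof.* Arrange each family as a rooted tree in which every piece meets its parent. Suppose trees of depth at most $d$ rooted at any given node have total weight at most $\kappa$. Then trees of depth at most $d+1$ have total weight at most $\sum_{\pi\ni v}F(\pi)e^{\kappa|[\pi]|}\le\kappa$. ∎

Let $\mathrm{cyc}(\gamma)$ be the largest number of edge-disjoint cycles of length less than $g$ in $\gamma$. Cycles of length $\ell<g$ through a node have total $J$-weight at most $\ell B^{\ell-1}/g$, as one sees by deleting a weak edge. Apply Lemma 6 with $\kappa=1$. Take as pieces the single edges, of weight $c_0|J_e|$, and these cycles, of weight $gc_0^{|\pi|}J(\pi)$. For a small $c_0=c_0(B)$ we obtain

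$$\sum_{\gamma\ni v}c_0^{|\gamma|}\,g^{\mathrm{cyc}(\gamma)}J(\gamma)\le1.\tag{12}$$

**Cores.** An *$L$-chain* of $\gamma$ is a path of $L$ edges whose interior nodes have degree two in $\gamma$. An *$L$-core* is a connected edge set with no $L$-chain and no node of degree one.

We will show that a typical core with $k$ edges lies almost entirely in a set of $O(k)$ nodes determined by a small part of the core, so that (10) applies. This is in the spirit of Sapozhenko's containers [21].

**Lemma 7** *For every $L$ and all large enough $g$, the sum of $\tilde w(\gamma)$ over $L$-cores $\gamma\ni v$ with $k$ edges is at most $3e^{\nu k/2}$, for all $v$ and $k$.*

*Proof.* Let $\varepsilon_1>0$ be a small constant depending only on $B$ and $\delta$. Choose an integer $p$ so that, with $r=pL$,
$$(4r+1)(4r+5)2^{-p}\le\varepsilon_1 .$$
Put $\varepsilon_2=\varepsilon_1/(2^p+2r)$. We will then choose $\tau>0$ small, and finally $g>4r+1$ large. Note that a core with $k$ edges has at most $k$ nodes.

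*Many short cycles.* By (9) and (12), cores with $\mathrm{cyc}(\gamma)\ge k2^{-p}$ contribute at most $C^kg^{-k2^{-p}}\le1$. We discard them.

*The skeleton.* Take a maximal set $N_0\ni v$ of nodes at pairwise $\gamma$-distance greater than $2r$. The balls of radius $r$ about these nodes are disjoint. If a ball contains no cycle of length at most $2r$, the number of paths from its centre at least doubles every $L$ steps, so it has at least $2^p$ nodes. Hence $|N_0|\le2k2^{-p}$.

Add all nodes of $\gamma$-degree greater than $2^p$, and all nodes of a maximal family of edge-disjoint cycles of length at most $4r+1$. We now have at most $(4r+5)k2^{-p}$ nodes. Every node of $\gamma$ is within $2r$ of $N_0$, so the chosen nodes can be connected using at most $4r+1$ edges each. This gives a connected $F_0\subset\gamma$ with $|F_0|\le\varepsilon_1k$, whose node set $N$ contains them all. We allow $F_0=\emptyset$ with $N=\{v\}$.

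For each node $i$ of the network, let $\phi(i)$ be the total $J$-weight of walks in the network from $i$ to $N$ of length at most $4r+1$. Then $\sum_i\phi(i)\le C_rk$, where $C_r=\sum_{\ell\le4r+1}B^\ell$. Let $U=\{i:\phi(i)\ge\tau\}$. This set contains $N$, is determined by $F_0$, and has at most $C_rk/\tau$ nodes. Call the nodes outside $U$ *cold*.

*Many cold nodes.* Suppose $\gamma$ has at least $\varepsilon_2k$ cold nodes. Take a breadth-first forest of $\gamma$ rooted at $N$, which has depth at most $2r$. At or below any cold node $i$ there is a leaf of this forest, and that leaf lies on a non-forest edge. Follow the forest from both ends of this edge back to $N$. The two paths cannot meet outside $N$, since $N$ meets every cycle of length at most $4r+1$. So $i$ lies on a trail of length at most $4r+1$ with its ends in $N$ and its interior outside $N$. This trail uses no edge of $F_0$.

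If the trails of two cold nodes share an edge, those nodes are within distance $8r$ in $\gamma-N$, where degrees are at most $2^p$. So $\gamma$ contains $t=\lceil\varepsilon_2k2^{-p(8r+1)}\rceil$ edge-disjoint trails of this kind. Given $F_0$, all possible such trails have total $J$-weight at most
$$\sum_{i\notin U}\phi(i)^2\le\tau C_rk.$$

Sum first over $F_0$, then over the $t$ trails, then over the remaining edges. Each component of the remaining edges meets one of at most $k$ nodes already chosen. By (12), the first and last sums each contribute at most $C^k$. Using (9), these cores contribute at most
$$C^k(\tau C_rk)^t/t!\le C^k(e\tau C_rk/t)^t.$$
This is at most one for small $\tau$, since $t/k$ is bounded below.

*Few cold nodes.* Otherwise, enlarge $F_0$ by all edges of $\gamma$ at cold nodes and by the forest paths from cold nodes to $N$. The result $F$ is connected, has at most $2\varepsilon_1k$ edges, and $\gamma\setminus F$ lies inside $U$. Let $E'$ be the network edges inside $U$ that are not in $F$. Since $\tilde w\ge0$, the cores with a given pair $(F_0,F)$ contribute at most
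$$\mathbb E\Big[\prod_{(ij)\in F}\tilde\theta_{ij}\tilde\xi_i\tilde\xi_j\prod_{e\in E'}\tilde K_e\Big]\le C^{|F|}J(F)\exp\big(CC_rkg^{-1/4}/\tau\big),$$
by (5) and (10). The exponential is at most $e^{\nu k/4}$ for large $g$. There are at most $2^{|F|}$ choices of $F_0\subset F$. So by (12), the sum of $C^{|F|}J(F)$ over pairs is at most $C^{2\varepsilon_1k}$. This is at most $e^{\nu k/4}$ when $\varepsilon_1$ is small. ∎

**All loops.** For a small $\eta>0$, put $\omega_i(1)=\eta$ and $\omega_i(k)=\tilde\mu_i(k)$ for $k\ne1$. Let
$$\omega(\gamma)=\prod_{e\in\gamma}|\theta_e|\prod_i\omega_i(\deg_\gamma i)\ \ge|w(\gamma)|.$$

**Lemma 8** *Let $\kappa=\nu/24$. There is $\eta>0$, depending only on $B$ and $\delta$, such that for all large enough $g$ and all $v$,*
$$\sum_{\gamma\ni v}\omega(\gamma)e^{4\kappa|\gamma|}\le\kappa.$$

*Proof.* Put $s=2\sinh\tilde y_i\ge2\nu$. The recursion for $\tilde\mu_i$ gives $\tilde\mu_i(k+1)\le(s+1/s)\tilde\mu_i(k)$ for $k\ge2$. So for small $\eta$,

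$$\frac{\omega_i(k+1)}{\omega_i(k)}\le Ca_i\ \text{ if }k\ne1,\qquad\frac{\omega_i(k+1)}{\omega_i(k)}\le\frac{a_i}\eta\ \text{ for all }k.\tag{13}$$

Dismantle $\gamma$ by repeating two moves, always measuring degrees in the current graph.

- Remove a path $\pi$ that starts at a node of degree one and runs to the first node of degree other than two. Give it weight $C\eta\,\Theta(\pi)$.
- Remove an $L$-chain $\pi$. Give it weight $\eta^{-2}\Theta(\pi)$.

When neither move applies, the remaining components are $L$-cores. Give each its weight $\omega(\pi)=e^{-\nu|\pi|}\tilde w(\pi)$. By (13), $\omega(\gamma)$ is at most the product of the weights of its pieces. By Lemma 6, it suffices to show that the weights of the pieces through a node, multiplied by $e^{6\kappa|\pi|}=e^{\nu|\pi|/4}$, sum to at most $\kappa$.

Split each path at the given node and apply (11). Pieces of the first kind contribute at most $C\eta$, and those of the second at most $C\eta^{-2}Le^{-3\nu L/4}$. By Lemma 7, cores with more than $k_0$ edges contribute at most $Ce^{-\nu k_0/4}$. Smaller cores contain a cycle of length at most $k_0$, so for $g>k_0$ they contribute at most $C^{k_0}/g$, by (9) and (12). Choose $\eta$, $L$, $k_0$ and $g$ in this order. ∎

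For a node set $A$ let $\Xi_A(s)=\sum_\gamma s^{|\gamma|}w(\gamma)$, summed over all edge sets inside $A$.

**Lemma 9** *For large $g$, all $v\in A$ and all complex $|s|\le e^\kappa$, we have $\Xi_A(s)\ne0$ and $|\Xi_A(s)/\Xi_{A-v}(s)-1|\le\kappa$. Moreover $|\log\Xi|\le Cn\varepsilon_g$, and under the distribution $W_y/\Xi$ we have $|\operatorname{artanh}\mathbb Ex_i-y_i|\le C\varepsilon_g$ for all $i$.*

*Proof.* Separating the component of $v$ gives

$$\Xi_A=\Xi_{A-v}+\sum_{\gamma\ni v,\ [\gamma]\subset A}s^{|\gamma|}w(\gamma)\,\Xi_{A\setminus[\gamma]}.\tag{14}$$

By induction on $|A|$, $|\Xi_{A\setminus[\gamma]}/\Xi_{A-v}|\le(1-\kappa)^{-|\gamma|}\le e^{2\kappa|\gamma|}$. Lemma 8 then completes the induction.

Now put $s=1$ and divide (14) by $\Xi_{A-v}$. Terms with $|\gamma|\ge k$ sum to at most $e^{-2\kappa k}$ in absolute value. Every nonzero term contains a cycle. So for $k\le g$ the other terms sum to at most $C^k/g$ by (12), and there are none if the girth is at least $g$. Taking $k$ of order $\log g$ or $g$ respectively gives $\Xi_A/\Xi_{A-v}=1+O(\varepsilon_g)$. Telescoping bounds $\log\Xi$.

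For the means, let $A$ be all nodes and fix $x_i$. The conditional expectation of $\prod K_e$ under $\prod b_j$, given $x_i$, satisfies (14) with $v=i$ and modified weights $w'$. In these, $\xi_i^{k}$ replaces $\mu_i(k)$. If $\gamma_i$ is the set of edges of $\gamma$ at $i$, then (5) and (13) give
$$|w'(\gamma)|\le(C/\eta)^{|\gamma_i|}J(\gamma_i)\,\omega(\gamma\setminus\gamma_i).$$
Each component of $\gamma\setminus\gamma_i$ meets $\gamma_i$, so Lemma 8 yields $\sum_{\gamma\ni i}|w'(\gamma)|e^{4\kappa|\gamma|}\le\prod_j(1+C|J_{ij}|)\le C$.

Also $|w'(\gamma)|\le C^{|\gamma|}J(\gamma)$, and $w'$ vanishes on trees, since a tree has a leaf other than $i$. The same splitting shows that the conditional expectation is $\Xi_{A-i}(1+O(\varepsilon_g))$ for both values of $x_i$. ∎

### 4.3 Imposing the constraints

Define $T_i(y)=y_i-\sum_j\partial_i\varphi_{ij}$, so that $\nabla S=h-T$. Multiplying out the beliefs shows that $W_y$ is proportional to the network with weights $J$ and biases $T(y)$. The constant of proportionality is found by averaging logarithms against the beliefs. With $\lambda=T(y)-h$, now allowed on all nodes, this gives

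$$\log Z(\lambda)=S(m)+\lambda\cdot m+\log\Xi.\tag{15}$$

Let $G(y)=(y_V,T(y)_H)$. Stationarity means $G(y)=(\operatorname{artanh}o,h_H)$. Norms below are maximum norms.

**Lemma 10** *If $y$ is $\delta$-certified then, for any choice of $V$, the map $G$ has a $C$-Lipschitz local inverse on the ball of radius $c$ about $G(y)$. Its values are $\delta/2$-certified and are computed by a contracting iteration.*

*Proof.* By (4), $\partial T_i/\partial y_j=(\sigma_j/\sigma_i)\Lambda_{ij}$, where
$$\Lambda_{ii}=1+\sum_j\frac{\theta_{ij}^2}{1-\theta_{ij}^2},\qquad\Lambda_{ij}=-\frac{\theta_{ij}}{1-\theta_{ij}^2}.$$
Write $\Lambda=\Lambda_0-\Lambda_1$, with $\Lambda_0$ its diagonal. Let $\Sigma_{ki}$ be the sum of $\prod|\theta_e|$ over nonbacktracking walks from $k$ to $i$, including the empty walk.

We have the known identity $\Sigma(\Lambda_0-|\Lambda_1|)=I$ (compare [22]). To check it, let $F_{ji}$ be the part of $\Sigma_{ki}$ with last step $j\to i$. Then $F_{ji}=|\theta_{ij}|(\Sigma_{kj}-F_{ij})$. Solve each pair of these equations and substitute into $\Sigma_{ki}=1_{k=i}+\sum_jF_{ji}$.

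Since $\Sigma\ge0$, the identity shows that $\Sigma$ dominates every partial sum of $\sum_\ell\Lambda_0^{-1}(|\Lambda_1|\Lambda_0^{-1})^\ell$. So the Neumann series for $(\Lambda_{HH})^{-1}$ converges and is entrywise dominated by $\Sigma$. By (11) and $\sigma_j/\sigma_i\le a_i$, the $HH$ block of $DT(y)$ has an inverse of norm at most $C$.

By subsection 3.1, $DT$ is bounded and Lipschitz, and the left side of (3) is Lipschitz, all with constant $C$. Hence $\|DG(y)^{-1}\|\le C$. For a target $z$ near $G(y)$, the map $y'\mapsto y'-DG(y)^{-1}(G(y')-z)$ is then a $\frac12$-contraction of a small ball about $y$, and the claims follow. ∎

*Proof of Theorem 1(i) and (ii).* Suppose first that $y$ is stationary and certified. Then (i) follows from (8).

For $z$ near $y_V$ put $y'=G^{-1}(z,h_H)$. Let $M(z)$ be the vector of values $\operatorname{artanh}\mathbb Ex_i$, $i\in V$, under normalized $W_{y'}$. By Lemma 9, the continuous map $z\mapsto y_V+z-M(z)$ sends the ball of radius $C\varepsilon_g$ about $y_V$ into itself. At a Brouwer fixed point, normalized $W_{y'}$ satisfies the constraints and has biases $h$ on $H$. Therefore

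$$Q\propto W_{y'},\qquad\|y'-y\|\le C\varepsilon_g.\tag{16}$$

Lemma 9 now gives the bound on the means. By (2) and (15) at $y'$,
$$\Phi=S(m')+\nabla S(m')\cdot(m-m')+\log\Xi=S(m)+O(n\varepsilon_g).$$
Here the Taylor remainder is $O(|J_e|\varepsilon_g^2)$ for each edge and $O(\varepsilon_g^2)$ for each node.

Suppose instead that the true means $\tanh y=\mathbb E_Qx$ are $\delta$-certified. Declare all nodes observed at these means. This leaves $Q$ unchanged and makes $y$ stationary, so (16) holds. Comparing biases gives $T(y')_H=h_H$ on the original hidden set, and so $\|T(y)_H-h_H\|\le C\varepsilon_g$. Lemma 10 then supplies a $\delta/2$-certified stationary point of the original problem, to which the first case applies. ∎

## 5 An Algorithm for Any Precision

A descent method such as UPS may stop at a stationary point that fails the test. So we locate the right point by linear programming, and then remove the Bethe error.

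**Algorithm** *Loop-corrected scaling*

1. Solve a linear relaxation of the maximization of $S$, with the means restricted to a grid.
2. Refine the answer to the certified stationary point $y$, using Lemma 10.
3. Minimize $\log Z(\lambda)-\lambda\cdot o$ over a box of small constant radius about $T(y)_V-h_V$. Evaluate $\log Z(\lambda)$ by (15), estimating $\Xi$ by sampling.

*Proof of Theorem 1(iii).* In step 1 the variables are a distribution on a grid in $[-1,1]$ for each hidden node, the point mass at $o_i$ for each observed node, and a coupling of these for each edge. The objective is the sum of the expected terms of $S$.

Inequality (7) holds edge by edge, so the objective is at most $S(m)-\frac\delta2\sum_i\mathbb ED_i$. Rounding each hidden $m_i$ to a grid of mesh $\zeta$, in the direction of the sign of $h_i$, gives a feasible point that loses at most $Cn\sqrt\zeta$. By Pinsker's inequality, an inverse polynomial mesh brings the optimal means $\hat m$ within any small constant of $m$. For hidden $i$, $h_i+\sum_j\partial_i\varphi_{ij}(\hat m)$ is then within $C\|\hat m-m\|$ of $y_i$. Lemma 10, applied at this approximation, produces a certified stationary point, which must be $y$ by (8).

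By (16), the box in step 3 contains the optimal $\lambda$. By Lemma 10 with no observed nodes, every bias vector near $T(y)$ equals $T(y')$ for a computable certified $y'$. So it remains to estimate $\Xi$ at a certified point.

Now $1/\Xi$ is a product of $n$ ratios $R_{A,v}(s)=\Xi_{A-v}(s)/\Xi_A(s)$, taken at $s=1$. By Lemma 9 each ratio is analytic and bounded for $|s|\le e^\kappa$. As in Barvinok's method [23], we may truncate its Taylor series at order $k=O(\log(n/\varepsilon))$. By (14),
$$R_{A,v}=1-\sum_{\gamma\ni v}s^{|\gamma|}w(\gamma)\,\Xi_{A\setminus[\gamma]}/\Xi_A .$$
When $w(\gamma)\ne0$, the last factor is a product of $|[\gamma]|\le|\gamma|$ ratios of the same kind.

Open each edge inside $A$ with probability $|J_e|/2B$, and let $\gamma$ be the open cluster of $v$. Its probability $p(\gamma)$ is an explicit product, and is at least $2^{-|[\gamma]|}(2B)^{-|\gamma|}J(\gamma)$. If $\gamma$ is empty, has more than $k$ edges, or has $w(\gamma)=0$, return 1. Otherwise return $1-s^{|\gamma|}(w(\gamma)/p(\gamma))\prod\hat R$. Here the $\hat R$ are independent recursive estimates of the ratios, to order $k-|\gamma|$.

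This estimate is unbiased through order $k$ and uses at most $2^k$ calls. By (9), its coefficients are dominated by those of the solution of $R=1+\sum_{\ell\ge1}(CsR)^\ell$. That solution is analytic near zero, so the coefficients are at most $C^k$. Polynomially many samples therefore give inverse polynomial accuracy with high probability.¹

The function (2) is convex, with Hessian at most $nI$. Difference quotients of $\log Z$ give its gradient and all the means of $Q_\lambda$. Projected gradient descent finishes in polynomially many steps. By (2) and Pinsker's inequality, its output meets all three requirements. ∎

## 6 Hardness Below the Threshold

We now prove Theorem 2(b). As in [6, 9], coexisting phases of a gadget encode a binary choice. Confident evidence forces one phase to be rare, so we reduce from colouring with many colours. Khot [24] proved that for every large $k$ there is $D$ for which the following is NP-hard: given a graph with $n_0$ vertices and maximum degree at most $D$, distinguish the case that it is $k$-colourable from the case that its independent sets all have size at most $n_0/2k$.

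We also use Ruozzi's bound. Applied to each $Z(\lambda)$ in (2), it gives

$$\Phi\ge S(o)\quad\text{for attractive networks with all nodes observed.}\tag{17}$$

**The Bethe error.** Every load is less than $\frac12$, so $\Delta\ge3$. Properly colour the edges of $K_{\Delta,\Delta}$ with $\Delta$ colours, give them the weights $\beta_1,\dots,\beta_\Delta$, and set the biases to zero. Finite graphs have covers of arbitrarily large girth. Take a connected cover with girth at least $g$ and a large number $N$ of nodes.

On this cover $S(m\mathbf 1)=Ns(m)$, where $s$ is even and, by (4),
$$s'(\tanh y)=y\Big(\sum_l\alpha(\beta_l,y)-1\Big).$$
So there are $m_0<m_1<m_2$ with $s(m_1)<s(\pm m_2)$. Since $\Phi$ is concave in $o$, (17) gives $\Phi-S(o)\ge N(s(m_2)-s(m_1))$ at $o=m_1\mathbf 1$. This proves the first claim.

**The gadget.** Delete one edge on a cycle, and call one of its ends the terminal $t$. The resulting graph $X$ is connected, and $S$ changes by at most $\max_l\beta_l$. For large $N$, therefore, $S$ is still strictly below its concave envelope at $m_1\mathbf 1$. A supporting hyperplane provides biases under which $m_1\mathbf 1$ is a convex combination of maximizers of $S$, but is not itself a maximizer. Fix these biases, and let $S^*$ be the maximum.

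By supermodularity there are a greatest maximizer $m^+\ge m_1\mathbf 1$ and a least maximizer $m^-\ne m^+$. Both are interior, since the entropy has infinite slope at $\pm1$, and so both are critical points. If they agreed at a node but not at one of its neighbours, the positive mixed derivatives in (4) would contradict this. Hence $m_t^+>m_t^-$. Put
$$\zeta(x)=\frac{m_t^+-x}{m_t^+-m_t^-},\qquad o=\Big(1-\frac1k\Big)m^++\frac1km^-,$$
with $k$ large enough that all $o_i>m_0$ and Khot's theorem applies. On maximizers, $\zeta(m_t)$ lies in $[0,1]$ and attains both ends. By compactness,
$$\max_m\,[S(m)+z\zeta(m_t)]=S^*+\max(z,0)+o(z)\qquad(z\to0).$$

Take $M$-fold covers $X_M$ of $X$ whose girth tends to infinity with $M$. For lifted biases, the maximum of $S$ on $X_M$ is $M$ times that on $X$: sort the means in each fibre and use supermodularity. Let $\bar\zeta$ be the average of $\zeta$ over the $M$ terminals of $X_M$. Lemma 5 gives

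$$\log\sum_x\psi_{X_M}(x)e^{zM\bar\zeta}\le M\big[S^*+\max(z,0)+o(z)+o_M(1)\big].\tag{18}$$

**The reduction.** Replace each vertex $a$ of the input graph by a copy of $X_M$, with observed means lifted from $o$. Order the terminals of each copy uniformly at random. For each input edge $ab$, pair the next $M'=\lfloor M/D\rfloor$ unused terminals of the two copies. For each pair add $-\varepsilon\zeta(x)\zeta(x')$ to $\log\psi$.

For small $\varepsilon$ the network has profile $\beta$, because each terminal lost an edge. Its girth is at least $g$. Indeed, a cycle using new edges contains a path between two terminals of one copy, and that path projects to a closed nonbacktracking walk in $X$. Constants below do not depend on $\varepsilon$, $M$ or $n_0$.

Suppose the input is $k$-colourable. Choose a colour uniformly at random. Independently draw each copy from the generalized posterior of $X_M$ with means $m^-$ if its vertex has that colour, and $m^+$ otherwise. The resulting means are $o$. Every added term has expectation zero, since at least one of its two copies uses $m^+$. By (17) and concavity of entropy, $\Phi\ge n_0MS^*$.

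Suppose instead that all independent sets have size at most $n_0/2k$. Add $\varepsilon M'\sum_a(\bar\zeta_a-1/k)$ to $\log\psi$, and let $Z'$ be the resulting partition function. This term has mean zero under the constraints, so $\Phi\le\log Z'$.

Fix the configuration in every copy. A randomly ordered list of $M$ binary values has density at most $M+1$ with respect to independent draws from its empirical distribution. Averaging over the orderings therefore gives
$$\mathbb E\exp\Big(-\varepsilon\sum\zeta(x)\zeta(x')\Big)\le(M+1)^{n_0}\exp\Big(-\varepsilon M'\sum_{ab}\bar\zeta_a\bar\zeta_b+C\varepsilon^2Mn_0\Big).$$
The multilinear function $\sum_az_a-\sum_{ab}z_az_b$ has maximum over $[0,1]^{n_0}$ equal to the independence number. Since the $\bar\zeta_a$ and the degrees are bounded,
$$\sum_a\bar\zeta_a-\sum_{ab}\bar\zeta_a\bar\zeta_b\le\frac{n_0}{2k}+C\sum_a\max(0,-\bar\zeta_a,\bar\zeta_a-1).$$
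The sum over configurations now factorizes over the copies. Applying (18) with $z=0$ and $z=\pm C\varepsilon$,
$$\log\mathbb EZ'\le n_0M\big[S^*+o(\varepsilon)+o_M(1)\big]-\varepsilon M'n_0/2k .$$
Choose $\varepsilon$ small and then $M$ large. By Markov's inequality, with high probability $\Phi\le n_0MS^*-cn$, where $n=n_0MN$ and $c>0$.

All gadget parameters are constants, and $\Phi/n$ is uniformly continuous in them. So they can be rounded to rationals while keeping the profile, the confidence and half of the gap. An approximation to within a small enough multiple of $n$ would place NP in BPP, and hence give NP = RP. ∎

## 7 Discussion

On binary networks of bounded width without short strong cycles, the load condition (3) marks both where the Bethe approximation is guaranteed to work and where worst-case generalized inference is tractable. The boundary is set by phase coexistence. Below it, the prescribed marginals can be realized by a mixture of phases, and coordinating the phases across a network is hard.

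The results have limits. The constant $g_0$ and the exponent of the running time are large, so the test is more practical than the algorithm. We do not show that UPS reaches the certified point, only that one can tell when it has. The case of total load exactly one is not covered.

Two questions remain open. Short strong cycles spoil the accuracy of the Bethe approximation, but we do not know whether they move the computational threshold. For larger alphabets the entropic inequality of Lemma 4 still makes sense, but there is no evident attractive companion.

## Footnotes

¹ The estimate is computed from the bounded quantities $\theta_{ij}a_ia_j$ and $\mathbb E(\xi_i/a_i)^k$. Polynomially many bits of precision suffice throughout.
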